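# Source Seeking with Static Potentials: Three Convex Obstacles Can Force a Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that measures only the value of a field can look for its source by descending an artificial potential, that is, a fixed function of its position and its current reading. The Rimon–Koditschek potential is known to serve this purpose when the obstacles are curved enough. This work asks what any other potential could achieve in the plane. We exhibit three disjoint ellipses among which every lower semicontinuous potential has a spurious local minimum for some source position, even if the map is known and the reading is the exact squared distance to the source. Three is the least possible number. For one or two smooth convex obstacles of any shape, an explicit potential built from the map is a navigation function for every source position, and it tolerates slightly anisotropic fields. For a disc of radius $r$ and a source anywhere at distance $d$ from its center, we show that no potential can raise the known threshold $1+d/r$ on the condition number of the field. If the potential is smooth, Morse and admissible, these minima capture an extremum seeking loop with small dither and gain.

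## I. Introduction

In source seeking, a robot must reach the minimizer of a field that it can only sample at its own position. Angélico, Chamon, Paternain, Ribeiro and Pappas [1] proposed a two-stage solution for environments with convex obstacles. A static map combines the reading with the obstacle geometry into an artificial potential. A sinusoidal extremum seeking control (ESC) loop [2] then descends this potential. The scheme relies on the potential having no local minimum other than the source.

The map used in [1] is that of Koditschek and Rimon [3]. It is known to have this property when the obstacles are sufficiently curved relative to the level sets of the field [4], [5]. Similar conditions appear in later reactive controllers [6], [7]. Changes of coordinates [8] and curvature-corrected dynamics [9] address flatter obstacles, but they use the position of the goal. The failure examples in [4], [5] concern the Rimon–Koditschek formula, and [5, Remark 4] leaves necessary conditions for navigation open. The usual topological obstruction applies to all smooth potentials, but it forces only saddle points [3], whose effect can be removed by switching [10].

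Two questions therefore remain: (i) can a better formula handle arbitrary convex obstacles, at least for isotropic fields, and (ii) can it handle more anisotropic fields, at least around discs?

This paper answers both. After defining the class of potentials (Section II) and recalling the components of the scheme (Section III), we show that the answer to (i) is yes for up to two obstacles and no for three. The answer to (ii) is no: the threshold of [5] is optimal among all potentials (Section IV). We then show that the resulting minima capture the ESC loop, and that switching among finitely many potentials does not remove them (Section V).

## II. Problem Formulation

A *world* consists of a compact workspace $\mathcal X=\{\beta_0\ge0\}\subset\mathbb R^2$ and $m\ge1$ nonempty obstacles $\mathcal O_i=\{\beta_i<0\}$. All $\beta_j$ are $C^2$, the function $\beta_0$ is concave, and $\beta_1,\dots,\beta_m$ are convex. The closures of the obstacles are pairwise disjoint and lie in $\{\beta_0>0\}$. It follows that $\nabla\beta_j\neq0$ wherever $\beta_j=0$. We write

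$$\mathcal F=\mathcal X\setminus\bigcup_{i=1}^m\mathcal O_i,\qquad \beta=\prod_{j=0}^m\beta_j .$$

For $\kappa\ge1$, let $\mathcal S_\kappa$ be the set of fields $f\in C^2(\mathcal X)$ that satisfy $2I\preceq\nabla^2f\preceq2\kappa I$ and have minimum value zero at a *source* $q_f\in\operatorname{int}\mathcal F$. In particular, $\mathcal S_1$ consists of the isotropic fields $\|p-q\|^2$.

A *scalar potential* is a map $\Phi:[0,\infty)\times\mathcal F\to\mathbb R\cup\{+\infty\}$ that is lower semicontinuous on $(0,\infty)\times\mathcal F$. In the field $f$, the robot descends

$$\varphi_f(p)=\Phi\big(f(p),p\big). \tag{1}$$

A *trap* is a local minimizer of $\varphi_f$ on $\mathcal F$, not necessarily strict, other than $q_f$.

Our goal is to decide when a single $\Phi$ is free of traps for all fields in a class. The map $\Phi$ may depend on the world and on the class in any way, but not on the particular field. The designer thus knows the obstacles, the robot's position, the minimum value of the field and its Hessian bounds. This knowledge strengthens our negative results, and it is an assumption of our positive ones.

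## III. Technical Background

### A. Navigation Functions

A function $\varphi:\mathcal F\to[0,1]$ is a *navigation function* toward $q$ if it is $C^2$, its only local minimizer is $q$, its critical points are nondegenerate (it is *Morse*), and $\varphi^{-1}(1)=\partial\mathcal F$ (it is *admissible*) [3].

The Rimon–Koditschek choice in (1) is $\Phi(s,p)=s/(s^k+\beta(p))^{1/k}$. Suppose the obstacles are discs of radii $r_i$ whose centers are at distances $d_i$ from the source. By [5, Thm. 3], this choice gives a navigation function for large $k$ if

$$\kappa<1+d_i/r_i\quad\text{for all } i. \tag{2}$$

For other shapes the curvature conditions are restrictive even when $\kappa=1$. If the source may be anywhere, they exclude every ellipse with axis ratio above $\sqrt2$.

### B. Sinusoidal Extremum Seeking Control

With $z(\theta)=(\sin\theta,-\cos\theta)^T$, the loop of [1] is

$$\dot p=-C\,z(\omega t)\big[\varphi(p+\alpha z(\omega t))-\eta\big],\qquad
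\dot\eta=h\big[\varphi(p+\alpha z(\omega t))-\eta\big]. \tag{3}$$

Here $\alpha$ is the dither amplitude, $\omega$ its frequency, $C$ the gain and $h$ the filter cut-off. For small $\alpha$ and $C$, the loop decreases $\varphi$ on average away from its critical points.

## IV. Limits of Scalar Potentials

Our lower bounds come from fictitious fields that have no source but locally resemble genuine ones. A *decoy* for a family of fields is a continuous function $g:\mathcal F\to(0,\infty)$ with the following property. For each $p\in\mathcal F$, some field $f$ of the family satisfies $f(p)=g(p)$ and $f\ge g$ on a neighborhood of $p$ in $\mathcal F$. One-sided touching of this kind is borrowed from the theory of viscosity solutions [11].

**Lemma 1.** *If a family of fields has a decoy $g$, then every scalar potential has a trap $\bar p$ for some field $f$ of the family. Moreover, $f(\bar p)\ge g(\bar p)$.*

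*Proof.* Let $p_0$ minimize $\Phi(g(p),p)$ over the compact set $\mathcal F$, and let $f$ be the field associated with $p_0$. The set $\mathcal A=\{p\in\mathcal F:f(p)\ge g(p)\}$ is a compact neighborhood of $p_0$ on which $f>0$. Let $p_1$ minimize $\varphi_f$ over $\mathcal A$.

If $f(p_1)>g(p_1)$, then $\mathcal A$ is a neighborhood of $p_1$, so $p_1$ is a trap. Otherwise,

$$\varphi_f(p_1)=\Phi(g(p_1),p_1)\ge\Phi(g(p_0),p_0)=\varphi_f(p_0).$$

Then $p_0$ also minimizes $\varphi_f$ over $\mathcal A$, so $p_0$ is a trap. ∎

Note that $\Phi$ need not be smooth, nor monotone in the reading.

### A. Isotropic Fields

Let $R$ be the rotation by $120^\circ$ about the origin. For $j=1,2,3$, define a pinwheel of ellipses and six points by

$$\mathcal O_j=R^{j-1}\Big\{(x,y):(x-4)^2+\frac{(y-7/2)^2}{81}<1\Big\},\qquad
q_j^\pm=R^{j-1}\Big(4\pm1,\ \frac1{\sqrt3}\Big). \tag{4}$$

**Theorem 1.** *Consider any world that has the ellipses (4) among its obstacles and the six points $q_j^\pm$ in $\operatorname{int}\mathcal F$. One such world is the disc of radius $14$ about the origin with no other obstacle.*

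*(a) Every scalar potential has a trap, at distance at least $1$ from the source, for one of the six fields $\|p-q_j^\pm\|^2$.*

*(b) There is $\varepsilon>0$, depending only on the world, with the following property. For every scalar potential, one of the six discs of radius $\varepsilon$ about the points $q_j^\pm$ consists entirely of positions $q$ for which the field $\|p-q\|^2$ produces a trap.*

*Proof.* See Appendix A.

This obstruction is specific to scalar measurements. If the potential could also depend on $\nabla f(p)$, it could compute $q=p-\nabla f(p)/2$ and evaluate a navigation function toward $q$.

We next show that flat obstacles alone do not cause traps. Call a world *separated* if there are points $o_i\in\mathcal O_i$ and constants $c_i$ such that the functions $\ell_i(p)=\|p-o_i\|+c_i$ satisfy

$$\ell_i<\ell_j\ \text{ on }\overline{\mathcal O_i}\quad\text{for all }j\ne i. \tag{5}$$

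For such a world, $\delta\in(0,1]$ and $k>0$, define

$$\Phi_{k,\delta}(s,p)=\frac{sE}{sE+\beta(p)},\qquad
E=\sum_{i=1}^m\exp\Big(k\big[\sqrt s-(1-\delta)\ell_i(p)\big]\Big). \tag{6}$$

Near $\mathcal O_i$, this potential subtracts almost all of the distance to $o_i$ from the measured distance to the source. Behind the obstacle, $o_i$ is closer than the source, so the subtracted term has the larger curvature. This takes the place of the curvature that the obstacle may lack.

**Theorem 2.** *Every world with one or two obstacles is separated, and so is every world whose obstacles are discs.*

*In a separated world, choose $\gamma\in(0,1]$ and $a_i>0$ so that $\mathcal O_i$ contains the open disc of radius $a_i$ about $o_i$ and lies in the concentric disc of radius $a_i/\gamma$. Let $\delta=\gamma^3/10$. Then there is $k_0$ such that, for all $k\ge k_0$ and all $f\in\mathcal S_{1+\delta}$, the potential $\Phi_{k,\delta}$ gives a navigation function toward $q_f$.*

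*Proof.* See Appendices B and C.

No curvature condition is needed, and the source may be arbitrarily close to an obstacle. Theorems 1 and 2 together show that three is the least number of convex obstacles that can defeat all scalar potentials on isotropic fields.

### B. Anisotropic Fields

**Theorem 3.** *(a) Suppose one obstacle is a disc of radius $r$, and the concentric circle of radius $d>r$ lies in $\operatorname{int}\mathcal F$. If $\kappa>1+d/r$, then every scalar potential has a trap for some quadratic field in $\mathcal S_\kappa$ whose source is on that circle.*

*(b) Suppose all obstacles are discs, with centers $o_i$ and radii $r_i$, and let $d_i\ge r_i$ satisfy (2). Then, for all large $k$, the potential $\Phi_{k,1}$ gives a navigation function for every $f\in\mathcal S_\kappa$ with $\|q_f-o_i\|\ge d_i$ for all $i$.*

*Proof.* See Appendix D.

Part (b) is the sufficient condition of [5], which we include with $k$ uniform over the class. Part (a) is the new statement. Its fields are oriented like those that defeat the Rimon–Koditschek formula in [5, Sec. III-A]. Lemma 1 shows that together they defeat every formula.

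Define the *tolerance* $\kappa^\star$ of a world as the supremum of those $\kappa$ for which one scalar potential gives a navigation function for all of $\mathcal S_\kappa$. Letting $d\downarrow r$ in (a) and taking $d_i=r_i$ in (b) gives

$$\kappa^\star=2\quad\text{in every world whose obstacles are discs.}$$

No obstacle shape makes the tolerance arbitrarily large, and thin obstacles make it close to one.

**Theorem 4.** *There is an absolute constant $c$ with the following property. If some obstacle has minimal width $W$ and diameter $L$, then there are two fields in $\mathcal S_{1+cW/L}$ such that every scalar potential has a trap for one of them.*

*The same holds for every rule that produces a continuous $\varphi_f$ whose value at $p$ depends only on $p$ and the germ of $f$ at $p$. Such a rule may use the gradient and Hessian of $f$.*

*Proof.* See Appendix E.

A planar convex set has inradius at least $W/3$. For a world with one obstacle, Theorem 2 therefore applies with $\gamma=W/(3L)$, and

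$$\frac1{270}\Big(\frac WL\Big)^3\le\kappa^\star-1\le c\,\frac WL. \tag{7}$$

We do not determine the correct exponent in (7).

## V. Performance Limits

### A. The Extremum Seeking Loop

Suppose $\varphi_f$ has a trap but meets the other requirements of a navigation function. Admissibility places the trap in $\operatorname{int}\mathcal F$, and the Morse property makes it nondegenerate. A standard averaging argument then shows that it captures the loop.

**Proposition 1.** *Let $\varphi=\varphi_f$ be $C^2$, Morse and admissible, and let $\bar p$ be a trap. Fix $h,\omega,H>0$ and a neighborhood $\mathcal N$ of $\bar p$. There are a neighborhood $\mathcal N'$ of $\bar p$, a number $\alpha_0>0$ and numbers $C_0(\alpha)>0$ such that, for $0<\alpha<\alpha_0$ and $0<C<C_0(\alpha)$, every solution of (3) with $p(0)\in\mathcal N'$ and $|\eta(0)|\le H$ satisfies $p(t)\in\mathcal N$ for all $t\ge0$.*

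*Proof.* See Appendix F.

In the situations of Theorems 1, 3(a) and 4, the small-dither, small-gain loop therefore misses the source from an open set of initial conditions, for some field. The convergence guarantee of [1] cannot be extended to all convex obstacles by substituting another smooth, Morse, admissible potential.

### B. Safety Guards and Switching

A decoy remains a decoy on any compact subset of $\mathcal F$. Hence inflating the obstacles by a small safety guard, as in [1], does not remove the traps.

Now let $\Phi_1,\dots,\Phi_N$ be scalar potentials. Their pointwise minimum is also a scalar potential, so in the same three situations it has a trap $\bar p$ for some field $f$. Choose $j$ attaining the minimum at $(f(\bar p),\bar p)$. Then $\bar p$ is a trap of $\Phi_j$, and no other potential in the family is lower there. A hybrid rule that switches only to a strictly lower potential is not triggered at $\bar p$.

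## VI. Conclusions

This paper studied how far source seeking in the plane can be extended by changing the artificial potential. For isotropic fields and a known map, curvature conditions can be dropped with up to two convex obstacles, whereas three ellipses can defeat every scalar potential. For discs, the known threshold on the condition number is optimal among all scalar potentials. These limits concern static potentials. They do not apply to controllers that, for instance, store readings and trilaterate the source. The exponent in (7) and the critical number of obstacles in higher dimensions remain open.

## APPENDIX A: Proof of Theorem 1

Let $n_j=R^{j-1}(1,0)^T$ and $t_j=R^{j-1}(0,1)^T$.

*The world is valid.* We have $\overline{\mathcal O_j}\subset\{3\le n_j^Tp\le5\}$, whereas

$$\max_{p\in\overline{\mathcal O_1}}n_3^Tp=-2-\tfrac{7\sqrt3}{4}+\sqrt{61}<2.8 .$$

Thus $\overline{\mathcal O_1}$ and $\overline{\mathcal O_3}$ are disjoint, and by rotation so are all pairs. On $\overline{\mathcal O_1}$ we have $\|p\|^2\le5^2+12.5^2<14^2$. The points $q_1^\pm$ lie outside $\overline{\mathcal O_1}$ by (4). They lie outside the other two closed ellipses because $n_2^Tq_1^\pm$ and $n_3^Tq_1^\pm$ are negative.

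*The decoy.* Put

$$f_j^\pm(p)=\|p-q_j^\pm\|^2,\qquad g_j=\max(f_j^+,f_j^-),\qquad g=\min(g_1,g_2,g_3).$$

Explicitly,

$$g_j(p)=\big(|n_j^Tp-4|+1\big)^2+\big(t_j^Tp-1/\sqrt3\big)^2\ge1 .$$

We claim that

$$\text{there are no } p\in\mathcal F\text{ and } j\text{ with } f_j^+(p)=f_j^-(p)=g(p). \tag{8}$$

By symmetry, take $j=1$. The equality $f_1^+(p)=f_1^-(p)$ means that $p=(4,\sqrt3\,Y)$ for some $Y$. At such a point,

$$\begin{aligned}
g_1-g_2&=9Y-52-3|Y-4|=\min(6Y-40,\ 12Y-64),\\
g_1-g_3&=-15Y-44-3|Y+4|=\min(-18Y-56,\ -12Y-32).
\end{aligned}$$

The first difference is positive for $Y>20/3$, and the second for $Y<-28/9$. So $g_1(p)=g(p)$ forces $-5.4<\sqrt3\,Y<11.6$. But $\mathcal O_1$ contains every point $(4,y)$ with $-5.5<y<12.5$. This proves (8).

Given $p\in\mathcal F$, choose $j$ with $g_j(p)=g(p)$. By (8), one of $f_j^\pm$ is strictly larger than the other at $p$. That field equals $g_j$ near $p$, and $g_j\ge g$. Hence $g$ is a decoy, and Lemma 1 gives (a).

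*Perturbation.* Since $\mathcal F$ is compact, (8) persists when the six points are moved independently by less than some $\varepsilon>0$. For small $\varepsilon$ the points remain distinct and in $\operatorname{int}\mathcal F$, so the perturbed $g$ is still a decoy. If each of the six discs contained a position producing no trap, these six positions would contradict Lemma 1. This gives (b). ∎

## APPENDIX B: A Criterion for the Potential (6)

We follow the strategy of [3], [5]: confine the critical points to a boundary layer, then test the Hessian in the tangent direction. Here the estimates must also be uniform as the source approaches the boundary.

Fix a separated world, $\delta\in(0,1]$, $\kappa\ge1$ and a closed set $Q\subset\mathcal F$. At $p\in\partial\mathcal O_i$, let $n$ be the unit normal pointing into $\mathcal F$, let $t$ be a unit tangent, and let $K\ge0$ be the curvature. Put

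$$D=\|p-o_i\|,\qquad u=(p-o_i)/D,\qquad b=n^Tu .$$

A *contact* consists of such a point $p$, a point $q\in Q$ with $v=p-q\ne0$, numbers $\rho\ge\|v\|$ and $\mu\ge0$, and a vector $\xi$, such that

$$\xi=(1-\delta)u+\mu n,\qquad \rho\,\xi=Bv\ \text{ for some symmetric } I\preceq B\preceq\kappa I. \tag{9}$$

**Lemma 2.** *Suppose every contact satisfies*

$$\frac{\kappa-(t^T\xi)^2}{\rho}<(1-\delta)\frac{b^2}{D}+\mu K. \tag{10}$$

*Then, for all large $k$, the potential $\Phi_{k,\delta}$ gives a navigation function for every $f\in\mathcal S_\kappa$ with $q_f\in Q$.*

*Proof.* Write $q=q_f$. The letter $M$ denotes positive constants, independent of $k$, $f$ and $p$, that may change from line to line.

*Step 1: regularity.* The function $F(s)=se^{k\sqrt s}$ is $C^1$ on $[0,\infty)$, and $F''(s)=O(s^{-1/2})$ as $s\to0$. Hence $F''(f)\nabla f\nabla f^T\to0$ at $q$, and $\varphi_f$ is $C^2$. It vanishes only at $q$, where its Hessian is $(E/\beta)\nabla^2f\succ0$. It takes values in $[0,1]$ and equals one exactly on $\partial\mathcal F$, where $\nabla\varphi_f=-\nabla\beta/(fE)\ne0$. It remains to show that every interior critical point $p\ne q$ is a nondegenerate saddle.

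*Step 2: the critical point equation.* Put $v=p-q$, $\rho=\sqrt f$ and $\xi=\nabla\rho$. Integrating the Hessian along the segment from $q$ to $p$ gives $\rho\xi=Bv$ with $I\preceq B\preceq\kappa I$, and $\|v\|\le\rho\le\sqrt\kappa\,\|v\|$. Strong convexity gives $2\rho\,\xi^Tv=\nabla f^Tv\ge\rho^2+\|v\|^2$. Therefore

$$\|\xi\|\le\kappa,\qquad \xi^Tv\ge\|v\|,\qquad \frac{2\,\xi^Tv}{\rho}\ge1+\frac1\kappa. \tag{11}$$

On $\operatorname{int}\mathcal F\setminus\{q\}$ we have $\varphi_f=1/(1+e^{-kU})$, where

$$U=\rho+\frac2k\log\rho-\psi_k-\frac1k\log\beta,\qquad
\psi_k=-\frac1k\log\sum_ie^{-k(1-\delta)\ell_i}.$$

So $\varphi_f$ and $U$ have the same critical points there, of the same types. Note that $\|\nabla\psi_k\|\le1-\delta$. By (5), $\psi_k\to(1-\delta)\ell_i$ in $C^2$ on a fixed neighborhood of $\partial\mathcal O_i$. At a critical point,

$$\Big(1+\frac2{k\rho}\Big)\xi=\nabla\psi_k+\frac1k\sum_{j=0}^m\frac{\nabla\beta_j}{\beta_j}. \tag{12}$$

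*Step 3: critical points are near an obstacle.* Multiplying (12) by $kv^T$ and using (11),

$$\sum_{j=0}^m\frac{\nabla\beta_j^Tv}{\beta_j}\ge1+\frac1\kappa+k\delta\|v\|. \tag{13}$$

Concavity gives $0\le\beta_0(q)\le\beta_0(p)-\nabla\beta_0(p)^Tv$, so the term $j=0$ is at most one. Hence $\sum_{j\ge1}\|\nabla\beta_j\|/\beta_j\ge k\delta$, and $\beta_i(p)\le M/k$ for some $i\ge1$.

Thus $p$ approaches $\partial\mathcal O_i$ uniformly as $k\to\infty$. For large $k$, the quantities $\|\nabla\beta_i(p)\|$ and $\beta_j(p)$, $j\neq i$, are bounded away from zero, and (13) gives

$$\frac{\nabla\beta_i^Tv}{\beta_i}\ge1+\frac1\kappa+\frac{k\delta}2\|v\|. \tag{14}$$

*Step 4: critical points are far from the source.* Taylor's formula gives

$$0\le\beta_i(q)\le\beta_i(p)-\nabla\beta_i(p)^Tv+M\|v\|^2.$$

Taking norms in (12) gives $1/\beta_i\le M(k+1/\|v\|)$. Combining these two bounds with (14),

$$\frac1\kappa+\frac\delta2k\|v\|\le\frac{M\|v\|^2}{\beta_i}\le M\|v\|\big(1+k\|v\|\big).$$

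Dividing by $1+k\|v\|$ yields $\|v\|\ge1/M$. Consequently $\mu=\|\nabla\beta_i\|/(k\beta_i)$ satisfies $\delta/2\le\mu\le M$, where the lower bound comes from (14).

*Step 5: the Hessian.* Extend the normal off the boundary by $n=\nabla\beta_i/\|\nabla\beta_i\|$, and let $t$ be a unit vector orthogonal to $n$. At a critical point,

$$\nabla^2U=k\mu^2nn^T+\frac{\frac12\nabla^2f-\xi\xi^T}{\rho}-\nabla^2\psi_k-\mu\frac{\nabla^2\beta_i}{\|\nabla\beta_i\|}+O(1/k).$$

All terms after the first are uniformly bounded, so

$$\det\nabla^2U=k\mu^2\;t^T\nabla^2U\,t+O(1). \tag{15}$$

Suppose the lemma fails. Then there is a sequence $k\to\infty$, with fields and critical points that are not nondegenerate saddles. Along a subsequence, $i$ is fixed and $(p,q,\rho,\xi,\mu,B)$ converges. By (12) and Steps 3 and 4, the limit is a contact.

At the limit point, $t^T\nabla^2\ell_i\,t=b^2/D$ and $t^T\nabla^2\beta_i\,t/\|\nabla\beta_i\|=K$. Since $\frac12\nabla^2f\preceq\kappa I$, inequality (10) gives $\limsup t^T\nabla^2U\,t<0$. By (15), the determinant is eventually negative, which is a contradiction. ∎

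## APPENDIX C: Proof of Theorem 2

*Separation.* For $m=1$, condition (5) is empty. For discs, take $o_i$ to be the centers and $c_i=-r_i$.

For $m=2$, let $p_1,p_2$ be closest points of the two closed obstacles, and let $e$ be the unit vector from $p_1$ to $p_2$. The outer normals at $p_1$ and $p_2$ are $e$ and $-e$. For small $\tau>0$, the points $o_1=p_1-\tau e$ and $o_2=p_2+\tau e$ therefore lie in the respective obstacles. Their perpendicular bisector strictly separates the closed obstacles, so (5) holds with $c_1=c_2=0$.

*The criterion.* We verify (10) with $Q=\mathcal F$ and $\kappa=1+\delta$. Consider a contact on $\partial\mathcal O_i$ and write $a=a_i$. We have $D\le a/\gamma$. The inner disc lies behind the tangent line at $p$, so $b\ge a/D\ge\gamma$.

By (9), $t^T\xi=(1-\delta)\,t^Tu$, and so

$$(t^T\xi)^2\ge1-b^2-2\delta. \tag{16}$$

Since $\|\xi\|^2\le\kappa^2\le1+3\delta$, we get $(n^T\xi)^2\le b^2+5\delta$. Together with $\mu\ge0$, this gives

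$$(1-\delta)b\le n^T\xi\le b+\frac{5\delta}{2\gamma}.$$

Hence $\|\xi-u\|\le\delta+5\delta/(2\gamma)$. Put $w=v/\rho$. Then $\|w\|\le1$ and $\xi=Bw$, so $\|\xi-w\|\le\delta$ and

$$\|w-u\|\le\frac{9\delta}{2\gamma}<\frac\gamma2 .$$

It follows that

$$\big\|p-(D+a/2)w-o_i\big\|\le D\|u-w\|+a/2<a .$$

So $p-(D+a/2)w\in\mathcal O_i$. By convexity, $p-\tau w\in\mathcal O_i$ for all $0<\tau\le D+a/2$. Since $q=p-\rho w$ is not in $\mathcal O_i$, we conclude that

$$\rho>D+a/2\ge D(1+\gamma/2).$$

Using (16) and $\delta=\gamma^3/10$,

$$\frac{\kappa-(t^T\xi)^2}{\rho}\le\frac{b^2+3\delta}{\rho}<\frac{b^2}{D}\cdot\frac{1+0.3\gamma}{1+\gamma/2}<(1-\delta)\frac{b^2}{D}.$$

The last step holds because $(1-\delta)(1+\gamma/2)\ge1+0.35\gamma$. As $\mu K\ge0$, this proves (10), and Lemma 2 completes the proof. ∎

## APPENDIX D: Proof of Theorem 3

*(a)* Center the disc at the origin. We show that $g(p)=(\|p\|+d)^2$ is a decoy. Given $p_0\in\mathcal F$, rotate the coordinates so that $p_0=(x_0,0)$ with $x_0\ge r$. Take

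$$f(x,y)=(x+d)^2+\kappa y^2,$$

whose source $(-d,0)$ lies on the prescribed circle. For $p=(x,y)$ with $x>0$,

$$f-g=(\kappa-1)y^2-2d\big(\|p\|-x\big)=y^2\Big(\kappa-1-\frac{2d}{\|p\|+x}\Big).$$

At $p_0$ the last factor is at least $\kappa-1-d/r>0$. Thus $f\ge g$ near $p_0$, with equality at $p_0$, and Lemma 1 applies.

*(b)* Apply Lemma 2 with $\delta=1$ and $Q=\{q\in\mathcal F:\|q-o_i\|\ge d_i\text{ for all }i\}$. Consider a contact on $\partial\mathcal O_i$ and drop the index $i$. By (9), $t^T\xi=0$ and $v=\lambda B^{-1}n$, where $\lambda=\rho\mu>0$. Since $0\prec B^{-2}\preceq B^{-1}\preceq I$, we have $\|v\|^2\le\lambda\,n^Tv$ and $0<n^Tv\le\lambda$. Therefore

$$d^2\le\|q-o\|^2=\|rn-v\|^2\le r^2+(\lambda-2r)\,n^Tv .$$

As $d\ge r$, this forces $\lambda\ge2r$, and then $d^2\le(\lambda-r)^2$. So $\lambda\ge r+d>\kappa r$. This says that $\kappa/\rho<\mu/r$, which is (10). ∎

## APPENDIX E: Proof of Theorem 4

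The rescaling $f\mapsto L^2f(\cdot/L)$ preserves Hessian bounds, so assume $L=1$ and hence $W\le1$. Place the endpoints of a diameter of the obstacle $\mathcal O$ at $(\pm\frac12,0)$. The boundary is orthogonal to the diameter at these points, so the open segment between them lies in $\mathcal O$.

Let $\overline{\mathcal O}$ meet the line $x=0$ in $\{0\}\times[y_-,y_+]$, where $y_-<0<y_+$. This chord and the diameter span a quadrilateral of area $(y_+-y_-)/2$, which is at most $\operatorname{area}(\mathcal O)\le W$. We can therefore choose $w_-<0<w_+$ with $|w_\pm|\le2W$ and $(0,w_\pm)\in\operatorname{int}\mathcal F$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near $0$ and vanishes outside $[-\frac14,\frac14]$. Let $M_0\ge1$ bound $|\chi'|$ and $|\chi''|$, and put $M_1=10M_0+16M_0^2$. For $w=w_\pm$, define

$$\zeta(y)=-w^2-8w\sin\frac{y-w}{4},\qquad F_\pm(x,y)=(1+M_1W)x^2+y^2+\chi(x)\zeta(y).$$

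Both $F_\pm$ and its gradient vanish at $(0,w_\pm)$. Also $|\zeta|\le20W$, $|\zeta'|\le4W$ and $|\zeta''|\le W$. The Hessian form in a direction $(e_1,e_2)$ is

$$(2+2M_1W+\chi''\zeta)\,e_1^2+2\chi'\zeta'\,e_1e_2+(2+\chi\zeta'')\,e_2^2 .$$

The mixed term has absolute value at most $32M_0^2We_1^2+We_2^2/2$. Hence

$$(2-3W/2)\,I\preceq\nabla^2F_\pm\preceq(2+4M_1W)\,I .$$

The fields $f_\pm=F_\pm/(1-3W/4)$ thus belong to $\mathcal S_{1+cW}$ with $c=8M_1+3$.

These fields agree for $|x|\ge\frac14$, and $\mathcal F$ meets the line $y=0$ only where $|x|\ge\frac12$. Define $g=f_-$ on $\mathcal F\cap\{y\ge0\}$ and $g=f_+$ on $\mathcal F\cap\{y\le0\}$. This function is positive and locally equal to one of $f_\pm$, so it is a decoy.

For a rule depending on germs, glue $\varphi_{f_-}$ and $\varphi_{f_+}$ in the same way. They agree near $\mathcal F\cap\{y=0\}$, so the glued function is continuous and attains its minimum. A minimizer with $y\ge0$ is a local minimizer of $\varphi_{f_-}$, whose source has $y<0$. The case $y\le0$ is symmetric. ∎

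## APPENDIX F: Proof of Proposition 1

Choose a closed disc $\mathcal D\subset\mathcal N\cap\operatorname{int}\mathcal F$ about $\bar p$ on which $\nabla^2\varphi\succ0$. Choose levels $\varphi(\bar p)<\lambda_1<\lambda_2<\min_{\partial\mathcal D}\varphi$. Put

$$\mathcal N'=\{p\in\mathcal D:\varphi<\lambda_1\},\qquad \mathcal B=\{p\in\mathcal D:\lambda_1\le\varphi\le\lambda_2\}.$$

The gradient of $\varphi$ does not vanish on the compact set $\mathcal B$. For small $\alpha$ and $p\in\mathcal D$, define

$$y(p,t)=\varphi(p+\alpha z(\omega t)),\qquad \bar\eta(p,t)=h\int_0^\infty e^{-h\tau}y(p,t-\tau)\,d\tau,$$

and $G(p,t)=(y-\bar\eta)\,\nabla\varphi(p)^Tz(\omega t)$. The function $G$ is periodic in $t$ and Lipschitz in $p$. Taylor's formula gives

$$y-\bar\eta=\frac{\alpha}{h^2+\omega^2}\,\nabla\varphi^T\big(\omega^2z+h\omega z'\big)+O(\alpha^2).$$

The time average of $G$ is therefore

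$$\frac{\alpha\omega^2\|\nabla\varphi\|^2}{2(h^2+\omega^2)}+O(\alpha^2).$$

For each sufficiently small $\alpha$, this is at least some $\sigma>0$ on $\mathcal B$. Fix such an $\alpha$. Below, $M$ denotes constants independent of $C\le1$ and of the solution.

While $p\in\mathcal D$, the state $\eta$ is a weighted average of $\eta(0)$ and past values of $y$. It is thus bounded, and $\|\dot p\|\le MC$. The error $e=\eta-\bar\eta(p,t)$ satisfies $\dot e=-he-\nabla_p\bar\eta^T\dot p$, so $|e(t)|\le M(\exp(-ht)+C)$. Moreover,

$$\frac{d}{dt}\varphi(p)=-C\,G(p,t)+C\,e\,\nabla\varphi^Tz .$$

Suppose $p$ has stayed in $\mathcal D$ up to time $t_2$ and lies in $\mathcal B$ during $[t_1,t_2]$. Split this interval into whole periods and a remainder, and freeze $p$ on each period. This gives

$$\varphi(p(t_2))-\varphi(p(t_1))\le-C(\sigma-MC)(t_2-t_1)+MC .$$

For small $C$, the right side is less than $\lambda_2-\lambda_1$. A solution that starts in $\mathcal N'$ therefore cannot cross $\mathcal B$, and it remains in $\mathcal D$ for all $t\ge0$. ∎
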